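\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nset}{\mathcal{N}}
\newcommand{\Eset}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\bfseries Between the Best and the Worst Tree:\\ Limits of Performance Guarantees for\\ Electricity Distribution Network Reconfiguration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf\large Abstract}
\medskip
\noindent{\it Distribution network reconfiguration (DNR) asks for a spanning tree of a power network with minimum resistive loss. For nonnegative demands, Khodabakhsh et al.\ showed that local search closes nearly one sixth of the gap between an upper bound $M$ on the loss and the optimum $\OPT$. Their $M$ can be so large that every tree does as well. We ask what can be guaranteed in polynomial time, assuming $P\neq NP$, when $M$ is lowered to the loss $W$ of the worst tree. For nonnegative demands on $n$ buses, we find a tree of loss $O(\sqrt{\OPT\cdot W\log n})$ and prove that the exponent $1/2$ of this geometric mean is optimal. In the same setting, the fraction of $W-\OPT$ that can always be closed lies between $3/35$ and $1/2$. If buses may also generate power, no positive fraction can be guaranteed: it is NP-hard to tell whether some tree has loss at most $W/n^{1-\epsilon}$ or all trees have loss at least $(1-\epsilon)W$. Finally, we answer a question of Khodabakhsh et al.\ by showing that in general the loss has no nonnegative monotone extension of bounded curvature to all sets of lines.}

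\section{Introduction}
A distribution network has more lines than it uses at any one time. The operator opens some of them so that the closed lines form a spanning tree rooted at the substation. The loss on a line is quadratic in the power it carries, and \emph{Distribution Network Reconfiguration} (DNR) is the problem of choosing the tree $T$ with the least total loss $L(T)$.

Khodabakhsh et al.\ \cite{source} proved that DNR is strongly NP-hard. For nonnegative demands they also extended $L$ to a supermodular function $f$ on all sets of lines, and deduced that the branch exchange heuristic returns a tree with
\begin{equation}\label{eq:guarantee}
M-L(T)\ \geq\ \alpha\,(M-\OPT),
\end{equation}
where $\alpha=1/6-\epsilon$ and $M$ is the value of $f$ with all lines closed \cite[Theorem~5]{source}. Equivalently, $L(T)$ is at most the weighted arithmetic mean $\alpha\OPT+(1-\alpha)M$.

The strength of this guarantee depends on $M$. Let $W$ be the loss of the worst spanning tree. If $M\geq 6W/5$, which happens already on four buses, then every tree satisfies (\ref{eq:guarantee}) with $\alpha=1/6$. The strongest choice of upper bound is $M=W$. We ask which $\alpha$ is possible for that choice, and whether the arithmetic mean can be replaced by a smaller mean.

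\medskip\noindent{\bf Our results:} Call a network \emph{passive} if its active and reactive demands are nonnegative, as assumed in the guarantee of \cite{source}. Let $n$ be the number of buses. The computational lower bounds below assume $P\neq NP$.
\begin{enumerate}[leftmargin=*]
\item For passive networks the geometric mean is the threshold. No polynomial time algorithm guarantees loss at most $\OPT^{1/2+\epsilon}W^{1/2-\epsilon}$ (Theorem~\ref{thm:geohard}), while loss $O(\sqrt{\OPT\cdot W\log n})$ is achievable (Theorem~\ref{thm:geoalg}).
\item For passive networks and $M=W$, no constant $\alpha>1/2$ is achievable, even with unit resistances (Theorem~\ref{thm:half}). We achieve $\alpha=3/35$, and $\alpha=3/11$ when all buses have the same power factor (Theorem~\ref{thm:diffalg}). We do not determine the best constant.
\item If demands may be negative, no algorithm improves on the worst tree by a fixed percentage, even when the best tree is better by a factor $n^{1-\epsilon}$ (Theorem~\ref{thm:signed}).
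\item The paper \cite{source} asks for a supermodular formulation with bounded curvature. For formulations that extend $L$ to all sets of lines, we show that the best worst-case curvature is $1-\Theta(n^{-3})$ on networks with unit demands and resistances (Theorem~\ref{thm:curv}). We also show that the exact constant for local optima of branch exchange on passive networks is $1/2$ for the $M$ of \cite{source}, and $0$ for $M=W$ (Theorem~\ref{thm:be}).
\end{enumerate}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} fixes the model. The lower bounds are proved in Sections~\ref{sec:hard} and~\ref{sec:super}. Section~\ref{sec:alg} gives the algorithms, and Section~\ref{sec:concl} lists what remains open.

\section{Related Work}\label{sec:related}
Branch exchange \cite{civanlar,baran} repeatedly closes one line and opens another so as to lower the loss. Its analysis in \cite{source} rests on the submodular maximization algorithm of Lee et al.\ \cite{lee}. Gupta et al.\ \cite{gupta} pointed out that the resulting approximation factor depends on the upper bound and can be arbitrarily poor.

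Later work compares $L(T)$ with $\OPT$ alone, for scalar demands. Gupta et al.\ \cite{gupta} gave an $O(n)$-approximation for a single source and better factors on grids, and Ito et al.\ \cite{ito} improved the analysis for uniform grids. Hartmann et al.\ \cite{hartmann} proved $\Omega(\log^2 n)$-hardness with several sources. The closest work to ours is that of Wallisch et al.\ \cite{wallisch}. For a single source they proved APX-hardness, and gave an $O(\sqrt n)$-approximation under uniform resistances. For demands of both signs they gave an $n$-approximation and proved $n^{1-\epsilon}$-hardness, even on planar graphs. None of these results compares the output with $W$. On general graphs, Theorem~\ref{thm:signed} strengthens the last of them: the gap is the same, and its upper end is essentially the worst tree.

Inequality (\ref{eq:guarantee}) with $M=W$ defines what is known as the differential approximation ratio \cite{zemel,demange}. We know of no earlier study of it for DNR.

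Several of our tools are borrowed. Wallisch et al.\ \cite{wallisch} use resistances $0$ and $1$ to turn connected partitions into DNR instances. Our encodings of formulas are in the style of reductions for disjoint connected subgraphs \cite{hof}. Using demands of very different sizes to control which edges they can take is familiar from confluent flows \cite{shepherd}. Amplifying a gap by substituting a graph for its own edges was used for longest paths \cite{karger} and for largest bonds \cite{duarte}. Our gadget has an additional one-sidedness property, which is what controls the worst tree in Theorem~\ref{thm:signed}. Our algorithms use the rounding theorem of Chen et al.\ \cite{chen} and $st$-numberings \cite{even}.

\section{Problem Formulation}\label{sec:model}
We use the loss model (P1) of \cite{source}. The network is a connected simple graph $\G=(\Nset,\Eset)$ with $n$ nodes and a root $r$. Line $e$ has resistance $R_e\geq0$, and node $i\neq r$ has demand $d_i=(p_i,q_i)$. All data are rational. We write $d(U)$, $p(U)$ and $R(A)$ for sums over sets of nodes or lines. If $c_e$ is the set of nodes that a spanning tree $T$ feeds through $e$, then
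\[
L(T)=\sum_{e\in T}R_e\,\|d(c_e)\|^2,\qquad \OPT=\min_T L(T),\qquad W=\max_T L(T),
\]
where $\|\cdot\|$ is the Euclidean norm. A demand given as a single number is active, with $q_i=0$. Demands that are not specified are zero.

Let $\pi_i$ be the path of $T$ from $i$ to $r$. Expanding the squares gives
\begin{equation}\label{eq:pairs}
L(T)=\sum_{i,j}\langle d_i,d_j\rangle\,R(\pi_i\cap\pi_j).
\end{equation}
In a passive network all these terms are nonnegative. So, with $D=(P,Q)$ denoting the total demand,
\begin{equation}\label{eq:depth}
L(T)\leq\|D\|^2\max_i R(\pi_i).
\end{equation}

\section{Hardness Results}\label{sec:hard}
All three reductions start from the following problem.

\begin{definition}[{\bf Gap 3-SAT}]
The input is a formula with $\nu$ variables and $m=5\nu/3$ clauses, in which each clause has three literals and each variable occurs in five clauses. In a yes-instance the formula is satisfiable. In a no-instance every assignment violates at least $\gamma m$ clauses.
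\end{definition}
For some constant $\gamma>0$ it is NP-hard to distinguish the two cases \cite{feige}.

\subsection{The Geometric Mean}
In the first reduction, one large load must pass many small ones without taking them onto its own feeder.

\begin{theorem}[{\bf Geometric mean barrier}]\label{thm:geohard}
Fix $\epsilon\in(0,1/2)$. Unless $P=NP$, no polynomial time algorithm finds, in every passive network, a tree with
\begin{equation}\label{eq:geohard}
L(T)\leq n^{\epsilon/2}\,\OPT^{1/2+\epsilon}\,W^{1/2-\epsilon}.
\end{equation}
This holds even without reactive demands.
\end{theorem}
\begin{proof}
Given a formula, define a \emph{segment} as follows. It has junctions $z_0,\dots,z_\nu$, a node for each literal, and a node of demand $1$ for each clause. Both literals of the $i$-th variable are joined to $z_{i-1}$ and $z_i$ by lines of resistance $0$. Each clause is joined to its literals by \emph{clause lines} of resistance $1$.

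Let $\tau$ be a positive integer, to be chosen later. Put $\tau^4$ segments in series, identifying the last junction of each with the first junction of the next. The very first junction $h$ has demand $\tau^3$. The very last is joined to $r$ by the \emph{main line}, of resistance $\tau^2$. Every literal node is joined to $r$ by a \emph{side line} of resistance $\tau^4$. With $\sigma=\nu+m$ we have $n\leq4\sigma\tau^4$.

The total demand is at most $2m\tau^4$. A path to $r$ uses one line at $r$ and at most $2m\tau^4$ clause lines, so its resistance is at most $3m\tau^4$. By (\ref{eq:depth}),
\[
W\leq 12m^3\tau^{12}.
\]

Suppose the formula is satisfiable. Feed $h$ through the main line, the junctions and the false literals. Feed each true literal by its side line, and attach each clause to a true literal. The main line loses $\tau^8$ and each segment loses at most $m+m^2\tau^4$. Hence
\[
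\OPT\leq 3m^2\tau^8 .
\]

Suppose the formula is unsatisfiable, and consider the path from $h$ to $r$ in any tree $T$. If it ends with a side line, then $L(T)\geq\tau^4\tau^6$. Otherwise it crosses every segment and ends with the main line. If it uses a clause line in at least half of the segments, then $L(T)\geq(\tau^4/2)\tau^6$.

In the remaining case, at least half of the segments are crossed without a clause line. In each of these the path contains exactly one literal of every variable. Declaring these literals false violates some clause. All neighbors of that clause node lie on the path, so it is fed through the main line. The main line therefore carries at least $\tau^4/2$. In every case,
\[
L(T)\geq\tau^{10}/4 .
\]

For a satisfiable formula, the right side of (\ref{eq:geohard}) is at most
\[
4\sigma\tau^{2\epsilon}\cdot12m^3\tau^{10-4\epsilon}\leq48\sigma^4\tau^{10-2\epsilon}.
\]
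This is less than $\tau^{10}/4$ once $\tau^{2\epsilon}>192\sigma^4$, which holds for a $\tau$ polynomial in $\sigma$. The loss of the algorithm's tree then decides satisfiability.
\end{proof}

\subsection{The Arithmetic Mean}
To bound $\alpha$ in (\ref{eq:guarantee}) we need to know $W$ exactly, and for this we use a different gadget.

\begin{definition}[{\bf Split}]
A split of a graph with terminals $s,t$ is a partition $(S,\bar S)$ of its nodes such that $s\in S$, $t\in\bar S$, and both parts induce connected subgraphs. It \emph{separates} an ordered pair $(a,b)$ if $a\in S$ and $b\in\bar S$.
\end{definition}

\begin{lemma}\label{lem:gadget}
Fix $\delta>0$. From an instance of Gap 3-SAT one can build, in polynomial time, a connected graph $\Gamma$ with terminals $s,t$ and $N\geq1$ disjoint marked pairs $(a,b)$ of other nodes, such that:
\begin{enumerate}[label=(\roman*),nosep]
\item no split has $b\in S$ and $a\in\bar S$ for a marked pair $(a,b)$;
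\item for a yes-instance, some split separates all $N$ marked pairs;
\item for a no-instance, every split separates at most $\delta N$ marked pairs.
\end{enumerate}
\end{lemma}
We first derive two theorems from the lemma and then prove it. We write $|\Gamma|$ for the number of nodes of $\Gamma$.

\begin{theorem}[{\bf Arithmetic mean barrier}]\label{thm:half}
Fix $\alpha\in(1/2,1]$. Unless $P=NP$, no polynomial time algorithm finds, in every passive network, a tree with $W-L(T)\geq\alpha(W-\OPT)$. This holds even if all resistances equal $1$.
\end{theorem}
\begin{proof}
Let $k$ be a large integer constant, take $\Gamma$ with $\delta=1/k$, and put $H=kN$. For now, give the lines of $\Gamma$ resistance $0$, and join a new root $r$ to $s$ and to $t$ by lines of resistance $1$. Set
\[
d_s=(H,0),\qquad d_t=(0,H),\qquad d_a=(0,1),\qquad d_b=(1,0)
\]
for every marked pair $(a,b)$.

A tree with one root line has loss $2(H+N)^2$. A tree with both root lines defines a split of $\Gamma$, and every split arises in this way. Let $x$ be the number of nodes $a$ in $S$, and $y$ the number of nodes $b$ in $\bar S$. The root lines carry $(H+N-y,\,x)$ and $(y,\,H+N-x)$. It follows that $W=2(H+N)^2$ and
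\[
W-L(T)=2x(H+N-x)+2y(H+N-y).
\]
For a yes-instance we can take $x=y=N$, so $\OPT\leq W-4NH$. A pair contributes $2$ to $x+y$ if it is separated and at most $1$ otherwise. So for a no-instance $x+y\leq(1+\delta)N$, and $\OPT\geq W-2(1+\delta)^2NH$.

Now replace each root line by a path of $K=|\Gamma|W$ lines, and give all lines of the network resistance $1$. A spanning tree omits at most one line of the two paths, so it corresponds to a tree of the old network. Each line of $\Gamma$ loses at most $W$. Hence the new loss divided by $K$ exceeds the old loss by a number in $[0,1]$.

On a yes-instance, the algorithm therefore returns a tree of loss at most $K(W-4\alpha NH+1)$. On a no-instance every tree has loss at least $K(W-2(1+\delta)^2NH)$. Since $4\alpha>2$ and $NH\geq k$, the first number is smaller than the second when $k$ is large enough.
\end{proof}

Negative demands model distributed generation. With them, the achievable constant drops to zero.

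\begin{theorem}[{\bf Hardness of beating the worst tree}]\label{thm:signed}
Fix $\epsilon\in(0,1)$. Given a network with active demands of both signs and resistances in $\{0,1\}$, together with the value of $W>0$, it is NP-hard to distinguish between
\[
\OPT\leq W/n^{1-\epsilon}\qquad\text{and}\qquad\OPT\geq(1-\epsilon)W .
\]
\end{theorem}
\begin{proof}
Take $\Gamma$ with $\delta=\epsilon/2$, and let $k=|\Gamma|^{\lceil1/\epsilon\rceil}$. Take $k-1$ copies of $\Gamma$ that share the terminal $s$ and are otherwise disjoint. Call their other terminals $t_1,\dots,t_{k-1}$. Their lines have resistance $0$. Join $r$ to $s$ and to every $t_i$ by a line of resistance $1$. Set $p_s=kN$, and set $p_a=-1$ and $p_b=1$ for every marked pair of every copy. The total demand is $kN$. Since $n\leq k|\Gamma|\leq k^{1+\epsilon}$, we have $k\geq n^{1-\epsilon}$.

The loss of a tree $T$ is the sum of the squared demands of the components of $T-r$. A component that avoids $s$ lies in one copy $i$ and contains $t_i$. The rest of that copy is connected to $s$ inside the copy, so the component is the side $\bar S$ of a split. By Lemma~\ref{lem:gadget}(i), its demand $x_i$ equals the number of separated pairs, and hence $0\leq x_i\leq N$. Put $x_i=0$ if copy $i$ contains no such component. Then
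\[
L(T)=\Big(kN-\sum_i x_i\Big)^2+\sum_i x_i^2 .
\]
The numbers being squared are nonnegative and sum to $kN$. So $W=(kN)^2$, attained by any tree with a single root line.

For a yes-instance we can make every $x_i$ equal to $N$, which gives $L(T)=kN^2=W/k$. For a no-instance every $x_i$ is at most $\delta N$, so $L(T)\geq(1-\delta)^2W\geq(1-\epsilon)W$.
\end{proof}

For demands of both signs, this settles (\ref{eq:guarantee}) with $M=\lambda W$ for every fixed $\lambda\geq1$. An arbitrary tree achieves $\alpha=1-1/\lambda$. Any larger constant would give loss at most $(\lambda(1-\alpha)+o(1))W$ on the yes-instances, where $\lambda(1-\alpha)<1$, and is therefore NP-hard to achieve.

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
We first build a \emph{base graph}. Its nodes are $s$, $t$, the $2\nu$ literals, a node $y_i$ for each variable, and a node $u_j$ for each clause. Ordinary edges join every literal to $s$ and $t$, every $y_i$ to its two literals, and every $u_j$ to its three literals. There are also $\mu=\nu+m\leq2m$ \emph{special} edges, $(s,y_i)$ and $(u_j,t)$, with their ends ordered as written. Each has $s$ as its first end or $t$ as its second end. So if a split puts the ends of a special edge on different sides, then the first end is in $S$.

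For a yes-instance, let $S$ consist of $s$, the true literals and all $u_j$. This separates every special edge, and both sides are connected by ordinary edges.

For a no-instance, consider a split that fails to separate $\ell$ special edges. Make a variable true exactly when its positive literal is in $S$. If $(u_j,t)$ is separated, connectivity of $S$ forces a literal of clause $j$ into $S$. If $(s,y_i)$ is also separated for the variable $i$ of that literal, connectivity of $\bar S$ forces the opposite literal into $\bar S$, and the clause is satisfied. Thus at most $5\ell$ clauses are violated, and $\ell\geq\gamma m/5\geq\gamma\mu/10$.

Let $\Gamma_0$ be the path $s,a,b,t$ with the marked pair $(a,b)$. Obtain $\Gamma_{j+1}$ from the base graph by replacing each special edge $(u,v)$ with a copy of $\Gamma_j$, whose terminals $s,t$ are identified with $u,v$ respectively. Then $\Gamma_j$ has $\mu^j$ marked pairs and size $O(\mu^j)$. We prove (i), (ii), and (iii) with $(1-\gamma/10)^j$ in place of $\delta$, by induction on $j$. They are clear for $j=0$. For (ii), combine the split of the base graph above with the split given by (ii) in every copy.

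For (i) and (iii), take any split of $\Gamma_{j+1}$. It restricts to a split of the base graph, because a path that crosses a copy can use the special edge in its place. Consider the copy on $(u,v)$. If $u$ and $v$ are on the same side, so is the whole copy, since an inner node on the other side could not reach the terminal of that side. Otherwise $u\in S$ and $v\in\bar S$. Inner nodes in $S$ then reach $s$ through $u$, and inner nodes in $\bar S$ reach $t$ through $v$, so the copy inherits a split of $\Gamma_j$. This gives (i). For a no-instance, at most $(1-\gamma/10)\mu$ copies inherit a split, which gives (iii).

Finally take $\Gamma=\Gamma_j$ for a constant $j$ with $(1-\gamma/10)^j\leq\delta$.
\end{proof}

\section{Limits of the Supermodular Structure}\label{sec:super}
The results of this section need no complexity assumption.

\subsection{Curvature}
\begin{definition}[{\bf Extension and curvature}]
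An extension of $L$ is a monotone (increasing or decreasing) function $g:2^{\Eset}\to\mathbb{R}_{\geq0}$ that equals $L$ on spanning trees. Let $g^-_e$ and $g^+_e$ be the least and greatest values of $|g(A+e)-g(A)|$ over $A\subseteq\Eset-e$. The curvature of $g$ is the least $\kappa\in[0,1]$ such that $g^-_e\geq(1-\kappa)g^+_e$ for all $e$.
\end{definition}
For supermodular functions this is the usual total curvature. The guarantee of \cite{svw} for supermodular minimization grows like $1/(1-\kappa)$, so bounded curvature means that $\kappa$ stays away from $1$.

\begin{theorem}[{\bf Optimal curvature}]\label{thm:curv}
Consider networks with $k\geq2$ load buses, unit active demands and unit resistances. On one such network, every extension of $L$ has curvature at least $1-30/k^3$. On every such network, $L$ has a supermodular extension of curvature at most $1-1/(2k^3+1)$.
\end{theorem}
\begin{proof}
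Take a path $v_1,\dots,v_k$ and join each of its nodes to $r$. For $1\leq i<k$ let $e_i=v_iv_{i+1}$ and $e_i'=rv_{i+1}$. Let $T$ be the path $r,v_1,\dots,v_k$ and let $T_i=T-e_i+e_i'$. Then
\[
L(T)-L(T_i)=\sum_{j\leq k}j^2-\sum_{j\leq i}j^2-\sum_{j\leq k-i}j^2=(k+1)\,i\,(k-i).
\]
Starting from the star at $r$, obtain $T'$ by replacing $e_i'$ with $e_i$ for all odd $i$, and $T''$ by doing so for all even $i$. Each of these two trees has loss at most $5k/2$.

If $g$ is increasing, then $g^+_{e_i}\geq g(T)-g(T-e_i)\geq L(T)-L(T_i)$. Every $e_i$ lies in $T'$ or $T''$, so building these trees up from the empty set shows $\sum_i g^-_{e_i}\leq5k$. If $g$ is decreasing, then $g^+_{e_i'}\geq g(T)-g(T+e_i')\geq L(T)-L(T_i)$. Every $e_i'$ is missing from $T'$ or $T''$, so completing these trees to $\Eset$ shows $\sum_i g^-_{e_i'}\leq5k$. In both cases, summing over $i$ gives
\[
(1-\kappa)\,(k+1)\,\frac{k(k^2-1)}{6}\leq5k,
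\]
and hence $1-\kappa\leq30/k^3$.

For the second claim, note that $k\leq L(T)\leq k^3$ for every tree. Define $h(A)=L(A)-k$ if $A$ is a spanning tree, $h(A)=2k^3(|A|-k)$ if $|A|>k$, and $h(A)=0$ otherwise. Supermodularity requires
\[
h(A+e)+h(A+e')\leq h(A)+h(A+e+e')
\]
for distinct $e,e'\notin A$. For $|A|\leq k-2$ the left side is zero. For $|A|=k-1$ it is at most $2k^3=h(A+e+e')$. For $|A|\geq k$ the inequality follows from $h(A)\geq2k^3(|A|-k)$. So $g(A)=|A|+h(A)$ is a supermodular extension, and all its marginal values lie in $[1,2k^3+1]$.
\end{proof}

\subsection{Branch Exchange}
The extension used in \cite{source} is
\[
f(A)=\sum_{(i,j):\,\{i,j\}\in\Eset}R_{ij}\,z_{ji}^r\,\Big\|\sum_k z_{ij}^k d_k\Big\|^2,
\]
where $z_{ij}^k$ counts the simple paths in $A$ from $i$ to $k$ that start with $\{i,j\}$. On passive networks $f$ is increasing and supermodular \cite[Theorem~4]{source}. A tree is a \emph{local optimum} if no exchange of one line lowers its loss.

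\begin{theorem}[{\bf Exact constants for branch exchange}]\label{thm:be}
The largest $\alpha$ for which all local optima of all passive networks satisfy (\ref{eq:guarantee}) is $1/2$ if $M=f(\Eset)$, and $0$ if $M=W$.
\end{theorem}
\begin{proof}
As a function of the set $B$ of open lines, $f(\Eset)-f(\Eset\setminus B)$ is increasing, submodular, and zero at $\emptyset$. The feasible sets $B$ are the bases of the dual of the cycle matroid. For such a function, a basis that no single exchange improves has at least half the maximum value over all bases \cite{fnw}. This gives $\alpha=1/2$ for $M=f(\Eset)$.

For the upper bounds, take the cycle $r,1,2,3,r$ with the chord $r2$, and let $p_1=1$. Lines $r1$ and $r2$ have resistance $K>3$, and the others have resistance $1$. Then $\OPT=3$, $W=K+1$ and $f(\Eset)=2K+O(1)$. The star at $r$ has loss $K$. It is a local optimum, because the only cheaper path to node $1$ needs two new lines. Now let $K\to\infty$.
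\end{proof}

\section{Algorithms and Performance Guarantees}\label{sec:alg}
We now match the exponent in Theorem~\ref{thm:geohard}, and show that the constant in Theorem~\ref{thm:half} cannot be lowered to zero. All networks in this section are passive.

A spanning tree is chosen independently in each block of $\G$. Root each block at its node closest to $r$, and give each of its other nodes the total demand that reaches the block through that node. Then $L$, $\OPT$ and $W$ are sums over the blocks, and bridges involve no choice. Arithmetic mean guarantees add up over blocks, and so do geometric mean guarantees, by the Cauchy--Schwarz inequality. We therefore assume that $\G$ is 2-connected. Let $\rho(v)$ be the least resistance of a path from $r$ to $v$.

A \emph{ring} is a connected spanning subgraph with exactly one cycle $C$, where $r$ lies on $C$ and has degree $2$. Every cycle through $r$ extends to a ring, because $\G-r$ is connected. The \emph{trees of the ring} are obtained by opening one line of $C$. Fix one of the two root lines of $C$, and let $x_e$ be the demand it carries when $e\in C$ is opened. Opening a root line gives $x_e=0$ or $x_e=D$. When $e'$ is opened, line $e$ carries $\pm(x_{e'}-x_e)$. So the loss of that tree is $F(x_{e'})$, where
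\begin{equation}\label{eq:ring}
F(x)=L_0+\sum_{e\in C}R_e\|x-x_e\|^2
\end{equation}
and $L_0$ is the loss on the lines outside $C$.

\subsection{Attaining the Geometric Mean}
Let $B\ni r$ be a set of nodes. A \emph{gate} is a node outside $B$ with a neighbor in $B$. A \emph{gated partition} divides $\Nset\setminus B$ into connected parts, each containing a gate. For scalar demands $w_i\geq0$, its \emph{cost} is $\sum_U w(U)^2$, summed over the parts. Lemma~\ref{lem:partition} below approximates the least cost within a factor $2(1+\ln n)$.

\begin{theorem}[{\bf Geometric mean guarantee}]\label{thm:geoalg}
In a passive network one can find in polynomial time a tree with $L(T)\leq28\sqrt{(1+\ln n)\,\OPT\cdot W}$.
\end{theorem}
\begin{proof}
Replacing $d_i$ by the scalar $w_i=p_i+q_i$ multiplies every loss by a factor in $[1,2]$. So it suffices to prove the bound with constant $14$ for scalar demands.

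Let $\Lambda$ be the largest resistance of a cycle. Some cycle through $r$ has resistance at least $\Lambda/2$. Indeed, if a cycle attaining $\Lambda$ avoids $r$, join $r$ to it by two paths that share only $r$, and keep the longer arc. For a ring on the resulting cycle, (\ref{eq:ring}) gives
\begin{equation}\label{eq:Wlower}
W\geq\tfrac12\big(F(0)+F(D)\big)\geq\Lambda\|D\|^2/8 .
\end{equation}

For $\ell>0$ let $B=\{v:\rho(v)<\ell\}$, and build a tree $T_B$ as follows.
\begin{enumerate}[nosep]
\item Connect $B$ by a shortest path tree from $r$.
\item Compute a gated partition by Lemma~\ref{lem:partition}.
\item In each part $U$ choose one gate, join it to $B$ by one line, and add a shortest path tree of $\G[U]$ from that gate.
\end{enumerate}
There are at most $n$ different sets $B$. The algorithm returns the best $T_B$.

Let $T^*$ be optimal. The components of $T^*-B$ form a gated partition. The whole demand of a component travels along the path from its top node to $r$, which has resistance at least $\ell$. The components are disjoint, so by (\ref{eq:pairs}) this partition has cost at most $\OPT/\ell$. The computed partition thus has cost at most $2(1+\ln n)\OPT/\ell$.

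We claim that every $v\in U$ reaches $B$ in $T_B$ with resistance at most $3\Lambda$. The line from the chosen gate to $B$ lies on a cycle, so it contributes at most $\Lambda$. If $v$ is not that gate, the two lie on a common cycle. Walk along it from $v$, and stop at the gate or just before a step $uu'$ that leaves $U$. The walk has resistance at most $\Lambda$. If it stops at a node $u$ other than the gate, then $uu'\notin T_B$, and the cycle in $T_B+uu'$ contains the tree path from $u$ to the gate. That path has resistance at most $\Lambda$. So $v$ is within $2\Lambda$ of the gate in $\G[U]$, which proves the claim.

Applying (\ref{eq:depth}) to the lines inside $B$, and separately to each part, gives
\[
L(T_B)\leq\ell\|D\|^2+6(1+\ln n)\Lambda\,\OPT/\ell .
\]
The infimum over $\ell>0$ is $2\sqrt{6(1+\ln n)\Lambda\|D\|^2\OPT}$. By (\ref{eq:Wlower}), this is at most $14\sqrt{(1+\ln n)\OPT\cdot W}$.
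\end{proof}

\begin{lemma}\label{lem:partition}
If the least cost of a gated partition is $\eta$, then one of cost at most $2(1+\ln n)\eta$ can be found in polynomial time.
\end{lemma}
\begin{proof}
We use the following theorem of Chen et al.\ \cite{chen}. Suppose that nonnegative supplies in a directed graph can be routed fractionally to $k$ sinks so that each node handles at most one unit, including its own supply. Then one can find in polynomial time a routing along node-disjoint trees rooted at the sinks, each with total supply at most $1+\ln k$.

Let $\mathcal X$ be the polytope of supply vectors that can be routed fractionally in this way in $\G-B$, with lines usable in both directions and the gates as sinks. Let $\Phi(x)=\sum_{v:w_v>0}w_v^2/x_v$. Given an optimal partition, set $x_v=w_v/w(U)$ for $v\in U$, with $x_v=0$ when $w_v=0$. Routing inside each part shows $x\in\mathcal X$, and $\Phi(x)=\eta$.

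We can therefore find $x\in\mathcal X$ with $\Phi(x)\leq2\eta$ by linear programming: require $x_v\geq w_v/\|D\|$ when $w_v>0$, and interpolate $1/x_v$ linearly between consecutive powers of $2$. Apply the theorem to this $x$. Nodes left out of the trees have $w_v=0$, and we attach them arbitrarily. By Cauchy--Schwarz, each resulting part satisfies
\[
w(U)^2\leq x(U)\sum_{v\in U,\,w_v>0}\frac{w_v^2}{x_v}\leq(1+\ln n)\sum_{v\in U,\,w_v>0}\frac{w_v^2}{x_v}.
\]
Summing over the parts proves the lemma.
\end{proof}

\subsection{Closing a Constant Fraction of the Gap}
Theorem~\ref{thm:geoalg} says nothing when $W$ is close to $\OPT$. For that range we show that if a shortest path tree is far from optimal, then one ring already yields a tree far below $W$. Define
\[
\rho^*=\max_v\rho(v),\qquad X_p=P^2-\sum_i p_i^2,\qquad X_q=Q^2-\sum_i q_i^2,
\]
and call $[0,P]\times[0,Q]$ \emph{the box}.

\begin{theorem}[{\bf Arithmetic mean guarantee}]\label{thm:diffalg}
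In a passive network one can find in polynomial time a tree with $W-L(T)\geq\frac3{35}(W-\OPT)$. If all demands are multiples of one vector, the constant improves to $\frac3{11}$.
\end{theorem}
\begin{proof}
By symmetry assume $X_p\geq X_q$. Let $T_0$ be a shortest path tree from $r$. It minimizes every term with $i=j$ in (\ref{eq:pairs}), so
\[
L(T_0)\leq\OPT+\rho^*(X_p+X_q).
\]
Compute the ring, the point $x$ and the tree $T_1$ of Lemma~\ref{lem:find} below. Return the best tree $T$ among $T_0$, $T_1$ and the trees of the ring, and put $\Delta=W-L(T)$. Lemmas~\ref{lem:ring} and~\ref{lem:find} give
\[
2\Delta\geq R(C)\langle x,D-x\rangle\geq\tfrac38\rho^*X_p .
\]
Hence $W-\OPT\leq\Delta+2\rho^*X_p\leq\frac{35}3\Delta$.

If all demands are multiples of one vector, a rotation makes $Q=X_q=0$ without changing any loss. Then $\Delta\geq\frac38\rho^*X_p$, and $W-\OPT\leq\Delta+\rho^*X_p\leq\frac{11}3\Delta$.
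\end{proof}

\begin{lemma}\label{lem:ring}
Suppose all trees of a ring have loss at least $W-\Delta$, and $x$ is a point of the box with $F(x)\geq W-\Delta$. Then $R(C)\langle x,D-x\rangle\leq2\Delta$. If $Q=0$, the bound improves to $\Delta$.
\end{lemma}
\begin{proof}
We may assume $R(C)>0$. Let $\bar x$ be the average of the points $x_e$ with weights $R_e/R(C)$. Then $F(y)$ equals $R(C)\|y-\bar x\|^2$ plus a constant.

Let $z$ be a corner of the box. In each coordinate $i$, the differences $x_{e,i}-z_i$ all have the same sign. So the weighted average of
\[
\sum_{i=1}^2\frac{|x_{e,i}-z_i|}{|\bar x_i-z_i|}
\]
over the lines with $R_e>0$ is at most $2$, where $0/0$ is read as $0$. For some $e$ the sum is at most $2$, and then each $x_{e,i}$ lies between $z_i$ and $2\bar x_i-z_i$. Thus $\|x_e-\bar x\|\leq\|z-\bar x\|$, and $F(z)\geq F(x_e)\geq W-\Delta$.

The values $F(0)$ and $F(D)$ are losses of trees, so they are at most $W$. Also $F(P,0)+F(0,Q)=F(0)+F(D)$. With the previous paragraph, this gives $F(z)\leq W+\Delta$ at all four corners. If $Q=0$, the only corners are $0$ and $D$, and $F(z)\leq W$.

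Let $Z$ be a random corner with mean $x$. The variances of its two coordinates sum to $\langle x,D-x\rangle$. Hence $R(C)\langle x,D-x\rangle=\mathbb{E}F(Z)-F(x)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:find}
One can find in polynomial time a ring with $R(C)\geq2\rho^*$, a point $x$ of the box with $\langle x,D-x\rangle\geq\frac3{16}X_p$, and a spanning tree $T_1$ with $L(T_1)\leq F(x)$.
\end{lemma}
\begin{proof}
Let $v^*\neq r$ attain $\rho^*$. Every cycle through $r$ and $v^*$ has resistance at least $2\rho^*$.

Call a nondecreasing sequence of points from $0$ to $D$ \emph{fine} if each step increases the first coordinate either by at most $P/2$ or by a single demand $p_i$. Consider a step that crosses $P/2$, and let $u$ be its increase. One of its ends $x$ has first coordinate within $u/2$ of $P/2$, so
\[
\langle x,D-x\rangle\geq(P^2-u^2)/4\geq\tfrac3{16}X_p .
\]
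It therefore suffices to find a fine sequence, and a suitable ring and tree for each of its points.

\smallskip\noindent\emph{Case 1: $\G-r$ has a cut node $h$ such that all components $U_1,\dots,U_k$ of $\G-r-h$ have $p(U_i)\leq P/2$.}
By 2-connectivity, there is a path $\omega_i$ from $h$ to $r$ through each $U_i$, and if $v^*\in U_i$ we can make it pass through $v^*$. Extend the interior of $\omega_i$ to a spanning tree of $U_i$. Number the components so that $R(\omega_1)\geq R(\omega_2)\geq\cdots$. Some two of the paths form a cycle through $v^*$, so $C=\omega_1\cup\omega_2$ has $R(C)\geq2\rho^*$. The ring consists of all these paths and trees, without the root lines of $\omega_3,\dots,\omega_k$. We measure the points $x_e$ on the root line of $\omega_1$.

List the points $x_e$ in order along $C$. Into the step at $h$, insert the points
\[
x^j=d(U_1)+d(U_3)+\dots+d(U_j),\qquad 3\leq j\leq k.
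\]
The resulting sequence is fine. For a point $x_e$, take the corresponding tree of the ring as $T_1$.

For a point $x^j$, obtain $T_1$ from the ring by opening $\omega_1,\omega_3,\dots,\omega_j$ at $h$ and closing the root lines of $\omega_3,\dots,\omega_j$. Compare $L(T_1)$ with (\ref{eq:ring}) line by line. On $\omega_1$ the flow drops from $x^j-x_e$ to $d(U_1)-x_e\geq0$, which saves at least $R(\omega_1)\sum_{i=3}^j\|d(U_i)\|^2$. For $3\leq i\leq j$, the new loss on $\omega_i$ is at most $R(\omega_i)\|d(U_i)\|^2$. All other terms agree. Since $R(\omega_i)\leq R(\omega_1)$, we get $L(T_1)\leq F(x^j)$.

\smallskip\noindent\emph{Case 2: every cut node $h$ of $\G-r$ leaves a component of active demand more than $P/2$.}
This includes the case with no cut nodes. Any two of these heavy components intersect. By the Helly property for subtrees of the block tree, $\G-r$ has a block $B$ that lies on the heavy side of every cut node.

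Take a maximal path in the block tree that contains $B$ and a block containing $v^*$, and let $\G'$ be the union of its blocks. Each component of $\G-r-\G'$ hangs from one cut node $h$ of $\G-r$ that lies in $\G'$. Add its demand to that of $h$. Neither $h$ nor the components added to it meet the heavy side of $h$, so such an enlarged active demand is less than $P/2$.

Since $\G$ is 2-connected, $r$ has distinct neighbors $s,t$ in the two end blocks that are not cut nodes of $\G-r$. (If there is only one block, take any two neighbors.) The graph $\G'+rs+rt$ is 2-connected. An $st$-numbering \cite{even} thus orders the nodes of $\G'$ from $s$ to $t$ so that every node except $s$ has an earlier neighbor and every node except $t$ has a later one. The demands of the prefixes form a fine sequence.

Let $C$ consist of $r$ and an increasing path from $s$ to $t$ through $v^*$. Every prefix is connected, so is the complementary suffix, and the path crosses between them at most once. So for each prefix we can extend $C$ to a ring in which opening one line separates that prefix from the suffix. Take the resulting tree as $T_1$.
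\end{proof}

\section{Conclusion}\label{sec:concl}
We measured reconfiguration algorithms against the worst spanning tree, which is the tightest upper bound that a guarantee of the form (\ref{eq:guarantee}) can use. Assume $P\neq NP$. For passive networks, the best approximation factor of the form $n^{o(1)}(W/\OPT)^{\beta}$ has $\beta=1/2$, and a constant fraction of $W-\OPT$, at most one half, can always be recovered. With generation at the buses, no fixed percentage below $W$ can be guaranteed.

The best constant for passive networks remains open between $3/35$ and $1/2$. Theorem~\ref{thm:half} uses both active and reactive demands, so for a common power factor we cannot exclude any constant below $1$. It is also open whether the factor $\sqrt{\log n}$ in Theorem~\ref{thm:geoalg} is needed, and whether the lower bounds of Section~\ref{sec:hard} hold on planar networks.

\section{References}
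\begingroup
\renewcommand{\section}[2]{}
\footnotesize
\endgroup
\end{document}
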